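# A Short Interpolation Proof for the Egger–Urbanke–Bitar Objective-Hiding Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egger, Urbanke and Bitar gave a one-shot federated learning protocol in which each of $T$ objectives is assigned to an arbitrary set of $\rho$ out of $n$ clients. A federator retrieves the aggregated results for one objective. The results stay hidden from any $z_s$ colluding clients, and the objective from any $z_q$.

We give a short proof of these guarantees at the original rates. As in their work, all parties follow the protocol and $(\rho-z_s-z_q+1)/2$ is a positive integer. Any finite field with more than $n$ elements can be used. The proof observes that the $n$ answers are, up to public factors, the values of one polynomial of degree less than $n$. It needs no dual codes, decoding matrix or primitive element. The same polynomial yields privacy from the federator when the clients share randomness. For this extension we replace the mask printed in the arXiv version of their paper, which we show can fail.

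**Index Terms:** Federated learning, objective-hiding, private information retrieval, secret sharing.

## I. Introduction

In one-shot federated learning, clients process their private data once, and a federator combines their results. Egger, Urbanke and Bitar [1] ask for two kinds of privacy in this setting: individual results must not be exposed, and the clients must not learn which objective the federator pursues. Their protocol aggregates ramp secret shares among the clients and then runs private information retrieval (PIR) on the aggregated shares.

The central result of [1], and the one with a long proof, is that the federator can decode for every task assignment [1, Theorem 3]. If every client works on every objective, decoding is polynomial interpolation. For general assignments, the analysis in [1] gives each client its own answer polynomial. It cancels the interference with dual generalized Reed–Solomon (GRS) codes and then shows that the remaining linear system is invertible.

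This raises a question: *Does plain interpolation still suffice when the clients work on different objectives?*

It does. Multiply the contribution of each objective by the polynomial that vanishes at the clients not assigned to it, and add the products. The answers prescribed in [1] turn out to be scaled evaluations of this sum, whose lowest coefficients determine the desired aggregate.

Throughout, the parties follow the protocol, and the block length $L=(\rho-z_s-z_q+1)/2$ is a positive integer, as the construction in [1] requires. Our contributions are as follows.

- We prove correctness of the unchanged scheme from its $n$ answers, for every assignment of $\rho$ clients per objective and any distinct nonzero evaluation points. The proof consists of an evaluation, a degree count and a reduction modulo $x^L$.
- We derive privacy from the federator, given shared randomness, by padding the higher coefficients of the same polynomial.
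- We include the standard short arguments for the rates and for privacy against clients, so no result of [1] is assumed.

Two statements in [1] need correction. Its Theorem 3 lists only the answers of the clients assigned to the desired objective, although its decoder, proof and rate use all $n$ answers. Its Theorem 4 uses a mask that can break both decoding and privacy. Remarks 1 and 2 give counterexamples to the printed versions. Our proposition and theorems are numbered like their counterparts in [1].

## II. Related Work

The tools used here are known. Our contribution is to recognize the answers of [1] as evaluations of a single polynomial and to base the analysis on it.

*a) Graph-Based PIR:* Raviv, Tamo and Yaakobi [2] introduced PIR with storage described by a graph. Jia and Jafar [3] handled secure storage and arbitrary storage patterns through a dual-GRS structure, on which [1] builds. Jia and Jia [4] extended that approach to linear computation using a Vandermonde decomposition of Cauchy matrices. The schemes in [3], [4] encode one symbol per sharing. For the ramp-shared scheme studied here, the proof in [1] is the only earlier one we know.

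*b) Polynomial Views of PIR:* Multiplying storage and query polynomials underlies star-product PIR [5]. Makkonen, Karpuk and Hollanti [6] describe cross-subspace alignment through evaluation codes. For an instance with $\rho=n$, decoding by interpolation appears in [1, Approach 2].

*c) Vanishing Polynomials:* Cramer, Damgård and Ishai [7] convert replicated shares into Shamir shares by means of polynomials that vanish at the parties lacking a given term. The device also appears in gradient coding [8], [9] and in private writing with unavailable servers [10]. The universal polynomial of Jahani-Nezhad and Maddah-Ali [11], designed for gradient coding with arbitrary data placement, is the closest analogue of ours.

*d) Secret Sharing and Masking:* Privacy against clients follows from the usual argument for polynomial secret sharing [12], [13]. Randomizing the unwanted coefficients of a product goes back to Ben-Or, Goldwasser and Wigderson [14], and such masks are standard in symmetric PIR [15].

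## III. Preliminaries and System Model

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\mathbb F_q[x]_{<d}$ for the polynomials of degree less than $d$, with $\mathbb F_q[x]_{<0}=\{0\}$. By *interpolation* we mean the fact that evaluation at $d$ distinct points is a linear bijection from $\mathbb F_q[x]_{<d}$ to $\mathbb F_q^d$.

**Task Assignment.** Objective $t\in[T]$ is assigned to a public set $E_t\subseteq[n]$ of $\rho\ge2$ clients. Nothing is assumed about how these sets intersect. The federator wants objective $j$.

**Parameters.** The collusion thresholds $z_s,z_q\ge0$ are integers such that

$$
L=\frac{\rho-z_s-z_q+1}{2} \tag{1}
$$

is a positive integer. The storage dimension in [1] is $k_{\mathcal C}=L+z_s$. We take $q>n$ and fix distinct nonzero points $\alpha_1,\dots,\alpha_n\in\mathbb F_q$. Remark 3 also covers the boundary case $q=n$ permitted in [1].

**Results.** Each client $i\in E_t$ holds a result $Y_{i,t}\in\mathbb F_q^{BL}$, viewed as $B$ blocks of length $L$. In the application, it lists the quantized labels that the client's model for objective $t$ gives to a public dataset. The federator must obtain

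$$
\bar Y_j=\sum_{i\in E_j}Y_{i,j}.
$$

The collection $Y$ of all results may have any joint distribution and is independent of $j$. All random polynomials below are drawn independently of each other and of $(Y,j)$.

**Privacy Guarantees.** The parties follow the protocol and use private channels. For a coalition $\mathcal T\subseteq[n]$, let $Y_{\mathcal T}$ denote its members' results. Its view $\mathsf V_{\mathcal T}$ consists of $Y_{\mathcal T}$, the randomness its members hold, and all shares and queries they receive. The view determines the coalition's messages and storage, so Definitions 1 and 2 imply those of [1].

**Definition 1** (Data Privacy from Clients). $\mathrm I(Y;\mathsf V_{\mathcal T}\mid Y_{\mathcal T})=0$ whenever $|\mathcal T|\le z_s$.

**Definition 2** (Objective-Hiding). $\mathrm I(j;\mathsf V_{\mathcal T})=0$ whenever $|\mathcal T|\le z_q$.

**Definition 3** (Data Privacy from Federator). For each fixed $j$, the collections $\mathcal A$ of all answers and $\mathcal Q$ of all queries satisfy $\mathrm I(Y;\mathcal A,\mathcal Q\mid\bar Y_j)=0$.

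**Rates.** The rates $R_{\rm share}$ and $R_{\rm PIR}$ divide the length $BL$ of $\bar Y_j$ by the number of symbols sent as shares and as answers, respectively. This is how they are computed in [1], where they are defined as entropy ratios and evaluated for independent uniform results. For such results, the entropy ratios are at least our rates, since $\bar Y_j$ is uniform and the $q$-ary entropy of a message is at most its length.

## IV. Problem Illustration Through Two Objectives

**Example 1.** Let $n=4$, $\rho=3$ and $z_s=z_q=1$, so that $L=1$. Take $E_1=\{1,2,3\}$, $E_2=\{1,2,4\}$ and $j=1$. Each client in $E_t$ holds one value of $F_t=\bar y_t+r_tx$, where $\bar y_t$ is the aggregate and $r_t$ is uniform. It also receives the corresponding value of a query polynomial, $Q_1=1+k_1x$ or $Q_2=k_2x$, with $k_1,k_2$ uniform.

The sum $F_1Q_1+F_2Q_2$ has constant term $\bar y_1$. However, client 4 cannot evaluate the first product, and client 3 cannot evaluate the second. Consider instead

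$$
G=(x-\alpha_4)F_1Q_1+(x-\alpha_3)F_2Q_2 .
$$

Each missing value is now multiplied by zero, so every client $i$ can compute $G(\alpha_i)$. Since $\deg G\le3$, the four values determine $G$, and hence $G(0)=-\alpha_4\bar y_1$.

## V. General Scheme

We recall the scheme of [1] for one block. It is run on each of the $B$ blocks with fresh randomness. Stages a) to c) are those of [1], and only the description of the reconstruction is different.

*a) Task Assignment Stage:* Client $i\in E_t$ computes its result for objective $t$. It regards the current block as the coefficients of a polynomial $y_{i,t}\in\mathbb F_q[x]_{<L}$. Put $\bar y_t=\sum_{i\in E_t}y_{i,t}$.

*b) Sharing Stage:* Client $i\in E_t$ draws a uniform $r_{i,t}\in\mathbb F_q[x]_{<z_s}$ and forms

$$
f_{i,t}=y_{i,t}+x^Lr_{i,t}. \tag{2}
$$

It sends $f_{i,t}(\alpha_h)$ to every other client $h\in E_t$. By adding its shares, each $h\in E_t$ obtains $F_t(\alpha_h)$, where $F_t=\sum_{i\in E_t}f_{i,t}$.

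*c) Query Stage:* For each $t$, the federator draws a uniform $k_t\in\mathbb F_q[x]_{<z_q}$ and forms

$$
Q_t=\delta_{t,j}+x^Lk_t, \tag{3}
$$

where $\delta_{t,j}$ is the Kronecker delta. It sends $Q_t(\alpha_i)$ to each $i\in E_t$. Client $i\in[n]$ answers with

$$
A_i=\sum_{t:\,i\in E_t}\nu_{t,i}F_t(\alpha_i)Q_t(\alpha_i),
\qquad
\nu_{t,i}=\prod_{h\in E_t\setminus\{i\}}(\alpha_i-\alpha_h)^{-1}. \tag{4}
$$

*d) Reconstruction Stage:* Define the public quantities

$$
W_t=\prod_{h\in[n]\setminus E_t}(x-\alpha_h),
\qquad
\nu_i=\prod_{h\in[n]\setminus\{i\}}(\alpha_i-\alpha_h)^{-1}. \tag{5}
$$

The federator interpolates the $n$ points $(\alpha_i,A_i/\nu_i)$ and divides the resulting polynomial by $W_j$ modulo $x^L$.

*e) Properties of the Scheme:* The following statements hold under the assumptions of Section III.

**Proposition 1** (Sharing Rate). *The sharing stage has rate*

$$
R_{\rm share}=\frac{\rho-z_s-z_q+1}{2T\rho(\rho-1)}.
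$$

*Proof.* For each block of $L$ desired symbols, each of the $T$ objectives requires $\rho(\rho-1)$ shares. Now apply (1). ∎

**Theorem 1** (PIR Rate). *The query stage has rate*

$$
R_{\rm PIR}=\frac{\rho-z_s-z_q+1}{2n}=\frac{\rho-k_{\mathcal C}-z_q+1}{n}.
$$

*Proof.* Each block requires $n$ answer symbols, and both expressions equal $L/n$ by (1). ∎

**Theorem 2** (Privacy from Clients and Objective-Hiding). *The scheme satisfies Definitions 1 and 2.*

**Theorem 3** (Correctness). *The polynomial*

$$
G=\sum_{t=1}^TW_tF_tQ_t
$$

*satisfies*

$$
A_i=\nu_iG(\alpha_i)\ \text{ for all } i\in[n],
\qquad \deg G<n,
\qquad G\equiv W_j\bar y_j\pmod{x^L}. \tag{6}
$$

*The reconstruction stage outputs $\bar y_j$. In particular, $\mathrm H(\bar Y_j\mid\mathcal A)=0$ for each fixed $j$.*

Theorems 2 and 3 are proved in the Appendix.

**Remark 1.** The formula in [1, Theorem 3] conditions only on the answers from $E_j$, and these do not suffice in general. In Example 1, take independent uniform results and fix queries with $k_2\ne0$. The values $F_2(\alpha_1)$ and $F_2(\alpha_2)$ then act as independent one-time pads on $A_1$ and $A_2$. The answer $A_3$ is a multiple of $F_1(\alpha_3)$, which is independent of $\bar y_1$. Hence $(A_1,A_2,A_3)$ is independent of $\bar y_1$. The proof in [1] sums over all $n$ answers, in agreement with our statement.

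## VI. Extension to Privacy from the Federator

The coefficients of $G$ of degree at least $L$ may reveal more than the desired aggregate. As in [1], suppose that the clients share randomness unknown to the federator. For each block, they use it to draw a uniform $S\in\mathbb F_q[x]_{<n-L}$. Client $i$ then answers with

$$
A_i'=A_i+\nu_i\alpha_i^LS(\alpha_i). \tag{7}
$$

**Theorem 4** (Symmetric Privacy). *Under the assumptions of Section III, and with $n-L$ shared random symbols per block, the scheme with answers (7) satisfies Definitions 1–3. It has the same rates, and the same reconstruction outputs $\bar Y_j$.*

*Proof.* By (6), $A_i'=\nu_iG'(\alpha_i)$ for $G'=G+x^LS$. Fix $j$, the results, the sharing randomness and the queries. Then $G'$ is uniform on

$$
\{g\in\mathbb F_q[x]_{<n}:\ g\equiv W_j\bar y_j \pmod{x^L}\},
$$

independently across blocks. Every polynomial in this set decodes to $\bar y_j$, and the set depends on the results only through $\bar y_j$. The queries are independent of $Y$. Thus the law of the answers and queries given $Y$ depends only on $\bar Y_j$, which is Definition 3.

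No message changes length. The clients' views gain only $S$, which is independent of $Y$, $j$ and their previous views. The rates and Theorem 2 therefore carry over. ∎

**Remark 2.** In [1, Section VI], client $i$ adds $\alpha_i^LS(\alpha_i)$, without the factor $\nu_i$ and with $\deg S<\rho-L$. To see that this can fail, take $q=11$, $n=9$, $z_s=z_q=1$ and three disjoint sets $E_1,E_2,E_3$ of size $3$. Let $j=1$, and let the results be independent and uniform. The mask is $s_1\alpha_i+s_2\alpha_i^2$.

The decoder of [1] computes $\sum_i\alpha_i^{-1}A_i$. Masking adds the uniform error $9s_1+s_2\sum_i\alpha_i$ to this sum, so decoding fails.

Privacy fails as well. With positive probability, the queries have $k_3=0$ and $k_2\ne0$. The clients in $E_3$ then return only their masks, which reveals $s_1$ and $s_2$. After removing the masks from the answers of $E_2$, the federator learns three values of $F_2$, and hence $\bar y_2$.

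The corrected mask (7) uses $n-\rho$ more shared random symbols per block and leaves all message lengths unchanged.

## VII. Comparison to the Dual-Code Proof

Table I compares the two proofs of Theorem 3.

**Table I.** Steps in the proof of correctness.

| Task | Proof in [1] | Proof in Appendix B |
|---|---|---|
| Describe the answers | One polynomial per client, expanded into four groups of terms | One polynomial, never expanded |
| Remove the interference | Dual-GRS power sums, with three exponent ranges to check | One degree count and reduction modulo $x^L$ |
| Recover the aggregate | A triangular system and a nonvanishing lemma, proved by a Vandermonde argument | $W_j(0)\ne0$ |
| Choose the points | Consecutive powers of a primitive element, with $q\ge\rho+L$ | Any distinct nonzero points |

The decoder of [1] can also be read off from $G$. Let $V=\prod_{i\in[n]}(x-\alpha_i)$. By (6) and Lagrange's formula, we have the power series identity

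$$
-\frac GV=\sum_{i=1}^n\frac{A_i}{\alpha_i-x}=\sum_{\vartheta\ge1}x^{\vartheta-1}\sum_{i=1}^n\alpha_i^{-\vartheta}A_i .
$$

Its first $L$ coefficients are the sums computed by the federator in [1]. The triangular matrix there represents multiplication by the unit $-W_j/V$ modulo $x^L$. The two decoders are thus the same map.

**Remark 3** (Field Size). In [1], $\alpha_i=\alpha^i$ for a primitive element $\alpha$, and $q\ge(\gamma-1)n$ for $\gamma\ge2$ quantization levels. If $q>n$, these points satisfy our assumptions.

If $q=n$, the only coincidence is $\alpha_1=\alpha_n$, and the weights in (4) are defined only when no $E_t$ contains both clients. The guarantees then still hold. The proof of Theorem 2 needs distinct points only within each $E_t$. For Theorem 3, treat clients $1$ and $n$ as one client with answer $A_1+A_n$. For Theorem 4, let them split that client's mask into two random summands using one further shared uniform symbol. Their answers are then a uniformly random splitting of the merged answer and reveal nothing more.

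## VIII. Conclusion

For every assignment of $\rho$ clients per objective, the answers in the scheme of Egger, Urbanke and Bitar are scaled values of one polynomial of degree less than $n$. Its $L$ lowest coefficients give the desired aggregate. Padding the other coefficients with shared randomness hides everything else from the federator. Parties that deviate from the protocol, for example by sending inconsistent shares or malformed queries, are outside this analysis, as they are in [1].

## Appendix

### A. Proof of Theorem 2

Let $p$ be a fixed polynomial and let $u\in\mathbb F_q[x]_{<z}$ be uniform. By interpolation, the values of $u$ at any $z$ or fewer distinct points are independent and uniform. If the points are nonzero, the same holds for $p+x^Lu$. We apply this fact to (2) and (3).

Let $|\mathcal T|\le z_s$ and fix $Y$. The coalition receives at most $z_s$ values of each $f_{i,t}$ with $i\notin\mathcal T$. Every such polynomial, in every block, has its own randomness. These shares are therefore jointly uniform and independent of the rest of the view. That rest is a function of $Y_{\mathcal T}$, the coalition's randomness and its queries, and the joint law of the last two does not depend on $Y$. So the law of $\mathsf V_{\mathcal T}$ given $Y$ depends only on $Y_{\mathcal T}$, which is Definition 1.

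Let $|\mathcal T|\le z_q$ and fix $j$. The coalition receives at most $z_q$ values of each $Q_t$. Its queries are therefore jointly uniform and independent of the rest of the view, whose law does not depend on $j$. This is Definition 2. ∎

### B. Proof of Theorem 3

By (5), $\nu_iW_t(\alpha_i)$ equals $\nu_{t,i}$ if $i\in E_t$, and $0$ otherwise. Hence (4) says that $A_i=\nu_iG(\alpha_i)$.

By (1)–(3), every summand of $G$ satisfies

$$
\deg(W_tF_tQ_t)\le(n-\rho)+(L+z_s-1)+(L+z_q-1)=n-1 .
$$

Thus the polynomial that the federator interpolates is $G$.

Modulo $x^L$, we have $F_t\equiv\bar y_t$ and $Q_t\equiv\delta_{t,j}$, so $G\equiv W_j\bar y_j$. The evaluation points are nonzero, so $W_j(0)\ne0$ and $W_j$ is invertible modulo $x^L$. Since $\deg\bar y_j<L$, the division returns $\bar y_j$. ∎
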